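# DraftPAM: Exact Greedy $k$-medoids in Truly Subcubic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Partitioning Around Medoids (PAM) is the reference algorithm for $k$-medoids clustering. Its first phase, BUILD, is also the standard greedy algorithm for facility location. BanditPAM++ reproduces PAM quickly when the candidates' losses are well separated, but in the worst case it needs order $kn^2$ time for BUILD on $n$ points. To our knowledge, no exact method has improved this bound by a polynomial factor.

We present DraftPAM, a deterministic algorithm that returns exactly the medoids of BUILD for every dissimilarity matrix. It takes time $n^{2+o(1)}\sqrt{k}$ for $k\le n^{0.64}$, and $O(n^{2.53})$ for every $k$. It rests on a new cache: there is always a small part of the matrix from which the coming greedy choices can be predicted, with few wrong predictions over the whole run. With memory $S$, this cache reproduces BUILD in $O(n^2\log^2 n/S)$ passes over the matrix, however large $k$ is. The method also accelerates the SWAP phase when newly inserted medoids are not quickly removed. Finally, we prove that the number of passes is optimal up to logarithmic factors for $k=\Theta(n)$, and that every truly subcubic algorithm for BUILD yields one for Boolean matrix multiplication.

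## 1 Introduction

Many tasks in data analysis call for a few representative datapoints. Given $n$ points and a dissimilarity $d_{ij}$ from point $i$ to point $j$, $k$-medoids clustering seeks a set $M$ of $k$ points, the *medoids*, that minimizes

$$L(M)=\sum_{j=1}^n\min_{m\in M}d_{mj}.\tag{1}$$

The standard heuristic for this NP-hard problem is PAM [1], which selects $k$ medoids greedily (BUILD) and then improves them by exchanges (SWAP). BUILD is also important in its own right. After a change of sign, it is the greedy facility location algorithm of Cornuéjols, Fisher and Nemhauser [2]. That algorithm is used to select training data [3], where $k$ is often a constant fraction of $n$ and $kn^2$ is cubic.

Tiwari et al. [4, 5] asked how cheaply one can obtain *the same answer* as PAM. Their BanditPAM++ [5] treats the run as a sequence of best-arm problems on one matrix and reuses cached distances across iterations. Its analysis requires gaps between the candidates' losses. When many candidates are nearly tied, each iteration falls back to brute force.

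This leaves open whether reuse across iterations helps on every input. There is reason for doubt. Each new medoid can change the loss of every point, each such change can affect every candidate, and an arbitrarily small change can decide the next choice. We show that reuse nevertheless always helps in BUILD.

**Contributions:** We propose DraftPAM and prove the following, with no assumption on the dissimilarities.

- It reproduces BUILD in time $n^{2+o(1)}\sqrt k$ for $k\le n^{0.64}$, and in time $O(n^{2.53})$ for all $k$ (Theorem 3).
- With memory $S$, it reproduces BUILD in $O(n^2\log^2 n/S)$ passes over the matrix (Theorem 4).
- For moderate $k$ and $T$, it reproduces $T$ swaps in time $n^{2+o(1)}\sqrt{ET}$. Here $E\le T$ counts the stretches of the run within which no medoid is inserted and then removed (Theorem 5).

Theorem 6 gives complementary lower bounds, all of which hold for metrics.

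## 2 Related Work

**Exact accelerations.** Whitaker's fast interchange [6], FastPAM1 [7] and the virtual arms of [5] remove a factor of $k$ from each SWAP iteration. With this improvement, PAM takes time $O((k+T)n^2)$ for $T$ swaps. Lazy evaluation [8], incremental updates [9] and sparse implementations [10] help on favorable inputs. So do the sampling methods of [4, 5] and OneBatchPAM [11], whose agreement with PAM at low cost depends on gaps. None of these improves the worst-case bound $O(kn^2)$ for BUILD.

**Approximate greedy algorithms.** Threshold greedy [12], stochastic greedy [13] and sample-and-prune [14] nearly match the approximation guarantee of greedy with fewer evaluations or passes. Schubert and Rousseeuw [7] replace BUILD by cheaper initializations. These methods generally return different medoids.

**Techniques.** Drafting several sequential steps and checking them together is familiar from speculative execution and speculative decoding [15]. Combining a matrix product with sparse corrections goes back to Matoušek's dominance algorithm [16], and a similar blocking computes extremal witnesses of Boolean products [17]. Those two algorithms know all their vectors in advance, whereas in BUILD each vector depends on the previous answer. Our new ingredient is Theorem 1, which guarantees that cheap drafts are rarely wrong on any input.

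## 3 Preliminaries and Background

**Notation:** The input is an arbitrary real $n\times n$ matrix $d$. Its rows are *candidates* and its columns are *reference points*. We write $x_+=\max(x,0)$ and $H_t=1+\frac12+\dots+\frac1t$, with $H_0=0$. Time counts arithmetic operations and comparisons, and memory counts stored numbers. For integer entries of $O(\log n)$ bits, our time bounds also hold for bit operations, up to a factor $n^{o(1)}$. Ties are always broken by a fixed order.

**BUILD:** The *radius* of $j$ is $r_j=\min_{m\in M}d_{mj}$. For $M=\emptyset$, we let every $r_j$ be the largest entry of $d$. Starting from $M=\emptyset$, BUILD repeatedly adds the candidate $i\notin M$ with the largest *gain*

$$g_i(r)=\sum_{j}(r_j-d_{ij})_+ .\tag{2}$$

This is the candidate that minimizes $L(M\cup\{i\})$.

**SWAP:** Each iteration performs the exchange of $m\in M$ for $i\notin M$ that lowers $L$ the most. The phase stops when no exchange lowers $L$ or an iteration cap is reached. Let $c(j)$ be the medoid nearest to $j$, and let $\rho_j\le\rho'_j$ be the dissimilarities of its two nearest medoids. The identity behind [5, 6, 7] is

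$$L(M-m+i)=\sum_{j:\,c(j)\ne m}\big[\rho_j-(\rho_j-d_{ij})_+\big]+\sum_{j:\,c(j)=m}\big[\rho'_j-(\rho'_j-d_{ij})_+\big].\tag{3}$$

**Passes:** When the matrix is too large to store, its entries must be recomputed. A *pass* computes the columns one at a time in a fixed order, and costs $n^2$ distance computations.

**Matrix multiplication:** Let $\mathrm{MM}(n,B)\ge n^2$ be the time to multiply an $n\times n$ matrix by an $n\times B$ matrix. We use two known bounds [18]:

$$\mathrm{MM}(n,n^{0.32})\le n^{2+o(1)},\qquad \mathrm{MM}(n,n^{\mu})\le n^{1+2\mu+o(1)}.\tag{4}$$

Here $\mu$ is the smallest exponent for which the second bound holds, and $\frac12\le\mu<0.528$.

## 4 DraftPAM: Algorithmic Improvements to PAM

DraftPAM works in rounds and combines two techniques. The Footprint Cache selects a sparse part of the matrix. Draft-and-Verify predicts several medoids from that part alone and then checks the predictions together.

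### 4.1 Footprint Cache (FC)

Fix a set $M$. Call a pair $(i,j)$ *active* if $d_{ij}<r_j$, and let $\deg_i$ be the number of active pairs in row $i$. Only active pairs contribute to gains. As medoids are added, an inactive pair stays inactive.

Adding candidate $i$ deactivates exactly the active pairs $(h,j)$ with $d_{ij}\le d_{hj}$. We define the *footprint* of $i$ as

$$\kappa_i=\sum_{(h,j)\text{ active}:\ d_{ij}\le d_{hj}}\frac1{\deg_h}.$$

Thus $\kappa_i$ sums, over all rows $h$, the fraction of the active pairs of $h$ that $i$ would deactivate. We also define the potential $\Phi(M)=\sum_hH_{\deg_h}$, which lies in $[0,nH_n]$.

**Theorem 1.** *For every matrix $d$, set $M$ and threshold $\Lambda>0$:*

*(a) The candidates with $\kappa_i\le\Lambda$ have at most $2\Lambda nH_n$ active pairs in total.*

*(b) If $M'\supseteq M\cup\{i\}$, then $\Phi(M')\le\Phi(M)-\kappa_i$.*

By (a), all candidates with small footprint fit in a small cache. By (b), candidates with large footprint can be selected only a few times. Footprints depend only on the order of the entries within each column, so gaps play no role.

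To keep numbers short, the algorithm rounds each degree up to a power of two. The resulting footprints satisfy $\kappa_i/2\le\tilde\kappa_i\le\kappa_i$. The *shortlist* is $U=\{i\notin M:\tilde\kappa_i\le\Lambda\}$, and the cache holds its active entries. There are at most $4\Lambda nH_n$ of them, and every non-medoid outside $U$ has $\kappa_i>\Lambda$.

### 4.2 Draft-and-Verify (DV)

We run up to $B$ steps of BUILD with the candidates restricted to $U$. This uses only the cache. It produces a *draft* $u_1,\dots,u_b$ and radius vectors $r^0,\dots,r^b$, where $r^t$ belongs to $M\cup\{u_1,\dots,u_t\}$.

Let $A$ be the 0/1 matrix of pairs that are active at the start of the round. For every candidate $i$,

$$g_i(r^t)=(Ar^t)_i-\sum_jA_{ij}d_{ij}+\sum_{j:\ r^t_j\le d_{ij}<r^0_j}(d_{ij}-r^t_j).\tag{5}$$

Indeed, the first two terms add $r_j^t-d_{ij}$ over the initially active pairs, and the last term cancels those that have become inactive. One matrix product gives the first term for all $i$ and $t$.

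**Algorithm 1: DraftPAM BUILD** $(d,k,B)$, with $1\le B\le k$

1. Set $M\leftarrow\emptyset$ and $\Lambda\leftarrow nB/k$.
2. While $|M|<k$, perform a round:
   - **Cache.** Compute the rounded footprints, the shortlist $U$ and its active entries.
   - **Draft.** With $b=\min(B,|U|)$, compute $u_1,\dots,u_b$ and $r^0,\dots,r^b$.
   - **Multiply.** Compute $A\,[r^0\cdots r^b]$.
   - **Verify.** For $t=0,\dots,b$, compute all gains $g_i(r^t)$ by (5), and add the best candidate $i^*\notin M$ to $M$. End the round if $|M|=k$, or $t=b$, or $i^*\ne u_{t+1}$.
3. Return $M$.

## 5 Analysis of the Algorithm

We now state the guarantees of DraftPAM. Proofs are in Appendix A.

**Theorem 2.** *Algorithm 1 selects the same medoids as BUILD, in the same order, using at most $1+(1+H_n)k/B$ rounds.*

**Theorem 3.** *Algorithm 1 runs in time*

$$O\!\left(\frac kB\,\mathrm{MM}(n,B)\log n+n^2B\log^2n\right).$$

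*Hence BUILD can be computed exactly in time $n^{2+o(1)}\sqrt k$ for $k\le n^{0.64}$, and in time $n^{2+\mu+o(1)}=O(n^{2.53})$ for all $k\le n$.*

For $k\le n^{0.64}$, about $\sqrt k$ greedy steps therefore cost as much as one did before. The cache also saves distance computations without any fast matrix multiplication.

**Theorem 4.** *For all $k\le n$ and $n\le S\le n^2$, BUILD can be computed exactly with memory $O(S)$ in $O(n^2\log^2n/S)$ passes.*

In particular, a cache holding a fraction $p$ of the matrix suffices for $O(p^{-1}n^2\log^2n)$ distance computations in total.

For SWAP, divide the sequence of swaps into *generations*. A new generation begins with each swap that removes a medoid inserted during the current generation.

**Theorem 5.** *Let $2\le k\le\sqrt n$, and let the iteration cap be at most $n^{0.32}$. If SWAP performs $T$ swaps in $E$ generations, its entire trajectory can be computed deterministically in time $n^{2+o(1)}(1+\sqrt{ET})$, without knowing $T$ or $E$ in advance. Thus all of PAM takes time*

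$$n^{2+o(1)}\big(\sqrt k+\sqrt{ET}\big).$$

**Complexity in $k$:** When $T=O(k)$, as observed empirically in [5, 7], Theorem 5 replaces $kn^2$ by $n^{2+o(1)}\sqrt{(E+1)k}$. The improvement for BUILD does not require the strongest multiplication algorithms. Strassen's algorithm gives $\mathrm{MM}(n,B)=O(n^2B^{0.808})$, so $B=\lceil k^{0.84}\rceil$ already yields time $O(n^2k^{0.84}\log^2n)$.

## 6 Lower Bounds

In the *ordered triangle* problem, we are given $X,Y\in\{0,1\}^{n\times q}$ and $W\in\{0,\dots,q\}^{n\times n}$, where $1\le q\le n$. We must decide whether some $(i,j,s)$ satisfies $X_{is}=Y_{js}=1$ and $s\le W_{ij}$.

**Theorem 6.**

*(a) Ordered triangle reduces in time $O(n^2)$ to BUILD with $k=q+1$, on a metric with $O(n)$ points and integer distances of size $O(n^3)$.*

*(b) Any randomized algorithm that computes BUILD on these metrics with probability at least $2/3$ satisfies $(\text{passes})\times(\text{bits of memory})=\Omega(nk)$.*

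*(c) Negative triangle detection in an $n$-vertex graph with integer weights reduces in time $O(n^2)$ to performing $n+1$ SWAP iterations from a given set of $2n+1$ medoids, on a metric with $O(n)$ points.*

Ordered triangle includes triangle detection: take $q=n$, let $X=Y$ be the adjacency matrix, and let $W=nX$. An $O(n^{3-\varepsilon})$ algorithm for triangle detection gives a truly subcubic algorithm for Boolean matrix multiplication through a combinatorial reduction [19]. So any sampling or caching scheme that makes BUILD truly subcubic is itself a fast Boolean multiplication algorithm.

Ordered triangle also includes checking a claimed table $W^*$ of *minimum witnesses*, where $W^*_{ij}$ should be the least $s$ with $X_{is}=Y_{js}=1$, or $q+1$ if there is none. One checks the claimed witnesses directly and sets $W=W^*-1$. The algorithm of [17] computes such tables with exponent $2+\mu$, the same as in Theorem 3. Any smaller exponent for BUILD would carry over to checking them.

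Part (b) shows that Theorem 4 is optimal within a factor $O(\log^3n)$ for $k=\Theta(n)$. Part (c) shows that extending the bound $O(n^{2.53})$ to $O(k)$ swaps would give that bound for negative triangle detection, which is subcubically equivalent to all-pairs shortest paths [19].

## 7 Conclusions and Limitations

We showed that the iterations of greedy $k$-medoids can share work on every input. This gives an exact, truly subcubic algorithm for BUILD and greedy facility location, and a tradeoff between memory and passes that does not depend on $k$.

Our bounds are worst-case bounds, and we report no experiments. On data with large gaps, BanditPAM++ reads only a small part of the matrix and remains faster. The multiplication algorithms behind (4) are not practical, although Theorem 4 does not use them. Theorem 5 gives no improvement when $E=\Theta(T)$. Our time lower bounds are reductions, and we prove the pass bound tight only when $k$ is nearly linear in $n$.

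# Appendix

## A Proofs of Theorems 1–5

### Proof of Theorem 1

(a) For an integer $D\ge1$, let $V_D=\{i:\kappa_i\le\Lambda,\ \deg_i\ge D\}$. Define

$$z_j=\sum_{i\in V_D:\ (i,j)\text{ active}}\frac1{\deg_i},\qquad\text{so that}\qquad\sum_jz_j=|V_D|.$$

Any two rows $i,h$ satisfy $d_{ij}\le d_{hj}$ or $d_{hj}\le d_{ij}$. Therefore

$$z_j^2\le2\sum_{i\in V_D}\frac1{\deg_i}\sum_{\substack{h:\ (h,j)\text{ active}\\ d_{ij}\le d_{hj}}}\frac1{\deg_h}.$$

Summing over $j$ and applying Cauchy–Schwarz gives

$$\frac{|V_D|^2}{n}\le\sum_jz_j^2\le2\sum_{i\in V_D}\frac{\kappa_i}{\deg_i}\le\frac{2\Lambda|V_D|}{D}.$$

Hence $|V_D|\le2\Lambda n/D$. The number of active pairs in question is $\sum_{D=1}^n|V_D|\le2\Lambda nH_n$.

(b) If row $h$ loses $x$ of its $\deg_h$ active pairs, its term in $\Phi$ drops by at least $x/\deg_h$. Every pair counted in $\kappa_i$ is inactive for $M'$, and no pair becomes active. Summing over $h$ proves the claim. ∎

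### Proof of Theorem 2

Verification reaches step $t$ only if the medoids added so far in the round are $u_1,\dots,u_t$. Then $r^t$ is the true radius vector, and (5) gives the true gains. By induction, every medoid added is the one BUILD chooses.

Consider a round, other than the last, that ends at a step $t<B$. We claim that its final medoid $i^*$ lies outside $U$.

- If $t=b$, then $b=|U|$, so all of $U$ was selected before $i^*$.
- If $t<b$ and $i^*\in U$, then $i^*$ is also the best remaining candidate in $U$. This gives $i^*=u_{t+1}$, and the round would have continued.

So $\kappa_{i^*}>\Lambda$ at the start of the round. By Theorem 1(b), the round lowers $\Phi$ by more than $\Lambda$. Since $\Phi$ never increases, there are at most $nH_n/\Lambda=H_nk/B$ such rounds. Every other round except the last adds $B+1$ medoids, so there are at most $k/B$ of those. ∎

### Proof of Theorem 3

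Sort every column once, in total time $O(n^2\log n)$. By Theorem 2, there are $O((k/B)\log n)$ rounds. We bound their parts separately.

*Cache and product.* The degrees, $A$, and the sums $\sum_jA_{ij}d_{ij}$ take time $O(n^2)$ per round. So do the rounded footprints, because the contribution of column $j$ to $\tilde\kappa_i$ is a suffix sum over the active entries of that sorted column. The product takes time $O(\mathrm{MM}(n,B))$.

*Drafts.* A draft step scans the cache, in time $O(n+\Lambda nH_n)=O(n^2(B/k)\log n)$. There are at most $B$ steps per round. All drafts, including their discarded parts, therefore take time $O(n^2B\log^2n)$.

*Verification.* The pairs in the last sum of (5) form a contiguous segment of each sorted column, ending at its last initially active entry. Step $t$ thus takes time $O(n)$ plus the number of these pairs. Each such pair was deactivated in the current round by a confirmed medoid. A pair is deactivated only once in the true run, so it is visited in only one round, and at most $B+1$ times. Verification takes time $O(n^2B)$ in total.

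This proves the general bound. For $k\le n^{0.64}$, take $B=\lceil\sqrt k\rceil$ and use the first bound in (4). For larger $k$, take $B=\lceil n^\mu\rceil$ and use the second. ∎

### Proof of Theorem 4

Let $B=\lfloor kS/(n^2H_n)\rfloor$, which is at most $k$. If $B=0$, then $k<n^2H_n/S$, and ordinary BUILD suffices: it uses one pass per medoid and memory $O(n)$.

Otherwise, find the largest entry in one pass and run Algorithm 1 with four passes per round. The radius $r_j$ can always be read from column $j$.

1. The first pass computes the degrees.
2. The second computes the rounded footprints, sorting one column at a time.
3. The third stores the active entries of $U$. The draft is then computed in memory.
4. The fourth accumulates all gains $g_i(r^t)$ directly from (2), in place of (5).

The memory is $O(\Lambda nH_n+nB)=O(n^2(B/k)H_n)=O(S)$, where we used $k\le n$. Since $B\ge kS/(2n^2H_n)$, Theorem 2 bounds the number of passes by $O(n^2\log^2n/S)$. ∎

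### Proof of Theorem 5

Fix $B\le n^{0.16}$ and set $\Lambda=n/B$. Sort every column once. During a generation, write $M=O\cup N$, where $N$ contains the medoids inserted in this generation and $O$ contains the others. The set $N$ only grows, and $O$ only shrinks.

*One round.* Define active pairs, footprints and the shortlist $U$ with respect to $N$ alone. Draft up to $B$ improving swaps. Each is the best swap that removes a remaining member of $O$ and inserts a member of $U$ that is not currently a medoid. Stop the draft early if no such swap improves the loss.

Then compute the true action of SWAP at the drafted states, in order. At the first disagreement, or at the last drafted state, perform the true action and end the round. Only true actions are performed, so the trajectory is exact.

*Number of rounds.* As in Theorem 2, a round ends in one of four ways:

- SWAP stops.
- $B$ drafted swaps have been confirmed.
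- The true swap removes a member of $N$, which starts a new generation.
- The true swap removes a member of $O$ and inserts a candidate outside $U$.

In the last case, $\Phi(N)$ drops by more than $\Lambda$. This happens at most $BH_n$ times per generation. There are therefore $O(1+T/B+EB\log n)$ rounds.

*Drafts.* At each drafted state, compute $c$, $\rho$ and $\rho'$ in time $O(nk)$. If $m\in O$, then $M-m$ contains $N$, so the positive parts in (3) vanish on inactive pairs. Summing the cached entries cluster by cluster evaluates all permitted swaps in time $O(nk+\Lambda nH_n)$. A whole draft takes time $O(Bnk+n^2\log n)=n^{2+o(1)}$.

*Verification.* By (3), it suffices to compute $\sum_{j\in J}(v_j^t-d_{ij})_+$ for every candidate $i$, every cluster $J$ of state $t$, and both $v\in\{\rho,\rho'\}$. The best swap then follows in time $O(nk)$. Put $A^v_{ij}=\mathbf 1[d_{ij}<v_j^0]$. Then

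$$\sum_{j\in J}(v^t_j-d_{ij})_+=\sum_{j\in J}A^v_{ij}v^t_j-\sum_{j\in J}A^v_{ij}d_{ij}+\sum_{\substack{j\in J:\\ \mathbf 1[d_{ij}<v_j^t]\ne A^v_{ij}}}|v^t_j-d_{ij}|.\tag{6}$$

The first two terms multiply the fixed matrices $(A^v_{ij})$ and $(A^v_{ij}d_{ij})$ by vectors supported on $J$. We compute them for all drafted states at once.

At most $2B$ medoids enter or leave during the draft. Their clusters give $O(B^2)=O(n^{0.32})$ vectors, which cost $n^{2+o(1)}$ by (4).

Call the other medoids *static*. For a static medoid $m$, let $J_m$ be the set of reference points whose nearest static medoid is $m$. These sets are disjoint, and the cluster of $m$ always lies in $J_m$. Cut them into at most $k+\sqrt n$ pieces of at most $\lceil\sqrt n\rceil$ columns, and cut the rows into groups of that size. After padding, we have $O(n)$ products of a square matrix of side $\lceil\sqrt n\rceil$ with $O(B)$ vectors. As $B\le(\sqrt n)^{0.32}$, each costs $n^{1+o(1)}$.

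We evaluate the last term of (6) only at confirmed states. Its pairs form a segment of each sorted column, which we locate by binary search. To count them, fix $(i,j)$ and let

$$x=\min\big(2,|\{m\in O:d_{mj}\le d_{ij}\}|\big),\qquad y=\min\big(2,|\{m\in N:d_{mj}\le d_{ij}\}|\big).$$

These two numbers determine both $\mathbf 1[d_{ij}<\rho_j]$ and $\mathbf 1[d_{ij}<\rho'_j]$. Both numbers are monotone during a generation, so they change at most four times in total. The pair is therefore visited in at most four rounds per generation, $O(B)$ times in each. All these visits cost $O(En^2B)$.

*Total.* The running time is $n^{2+o(1)}(1+T/B+EB)$. Run all powers of two $B\le n^{0.16}$ in an interleaved fashion, and stop when one finishes. If $T=0$, one round suffices. Otherwise, one choice of $B$ is within a factor of two of $\sqrt{T/E}$, which gives the bound for SWAP. Theorem 3 supplies the bound for BUILD. ∎

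## B Proof of Theorem 6

We first describe instances by *facilities*, *clients* and nonnegative scores $\sigma(f,y)$. Unspecified scores are zero. The objective, to be maximized over sets $M$ of facilities, is $F(M)=\sum_{y}\max_{f\in M}\sigma(f,y)$, where $y$ ranges over the clients.

**Conversion to a metric.** Choose $P$ larger than the sum of all scores. Give each facility two extra points, each with score $P$ to that facility only. Extend $\sigma$ symmetrically, and set $d(x,y)=2P-\sigma(x,y)$ for $x\ne y$ and $d(x,x)=0$. All nonzero distances lie in $[P,2P]$, so $d$ is a metric.

Among sets of a given size, minimizing $L(M)$ is the same as maximizing $\sum_{y\notin M}\max_{x\in M}\sigma(x,y)$. This sum equals $2P|M|+F(M)$ if $M$ consists of facilities. If $M$ contains exactly one other point, it is less than $2P(|M|-1)+P+P=2P|M|$. So BUILD, and SWAP started from facilities, choose only facilities and follow $F$. Our scores will be multiples of $\frac12$, and doubling them gives integer distances.

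**Part (a).** Put $X_{i0}=Y_{j0}=Y_{j,q+1}=0$ and define

$$\lambda_j(s)=2s-Y_{js},\qquad G_s=4n(q+3-s),\qquad h_i(s)=2\sum_j(W_{ij}-s)_+,$$

$$y_i(s)=G_{s+1}-h_i(s)-n(1-X_{is})-\tfrac12\quad(0\le s\le q),\qquad y_i(q+1)=0.$$

The facilities are *probes* $p_1,\dots,p_n$ and *clocks* $c_1,\dots,c_{q+1}$. The clients are $v_1,\dots,v_n$, together with $e_s$ and $f_s$ for $1\le s\le q+1$. The scores are

$$\sigma(p_i,v_j)=2W_{ij},\qquad\sigma(p_i,e_s)=y_i(s-1)-y_i(s),$$

$$\sigma(c_s,v_j)=\lambda_j(s),\qquad\sigma(c_s,e_s)=5n,\qquad\sigma(c_s,f_s)=G_s-5n-\sum_j\big(\lambda_j(s)-\lambda_j(s-1)\big).$$

The increments of $\lambda_j$ lie in $[1,3]$ and $G_s\ge8n$, so $\sigma(c_s,f_s)\ge0$. Since $0\le h_i(s-1)-h_i(s)\le2n$, we have $\sigma(p_i,e_s)\in[n,5n]$ for $s\le q$. Also $\sigma(p_i,e_{q+1})=y_i(q)>0$. All scores can be computed in time $O(n^2)$, using a histogram of each row of $W$. We can fix $P=O(n^3)$ independently of the input.

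Suppose BUILD has chosen $c_1,\dots,c_s$, where $0\le s\le q$. A clock $c_t$ with $t>s$ increases $F$ by

$$G_t+\sum_j\big(\lambda_j(t-1)-\lambda_j(s)\big)\le G_{s+1}-n(t-s-1),$$

with equality for $t=s+1$. So the best clock is $c_{s+1}$, with gain $G_{s+1}$.

For probes, note that $(2W_{ij}-\lambda_j(s))_+=2(W_{ij}-s)_++\mathbf 1[s\le W_{ij}]\,Y_{js}$. Probe $p_i$ gains nothing from $e_1,\dots,e_s$, and gains $y_i(s)$ from $e_{s+1},\dots,e_{q+1}$. Its total gain is

$$G_{s+1}+\big|\{j:s\le W_{ij},\ Y_{js}=1\}\big|-n(1-X_{is})-\tfrac12.$$

This exceeds $G_{s+1}$ if some $(i,j,s)$ is an ordered triangle, and is below $G_{s+1}$ otherwise. Hence BUILD with $k=q+1$ selects a probe if and only if an ordered triangle exists.

**Part (b).** Take $W_{ii}=q$, and $W_{ij}=0$ for $i\ne j$. An ordered triangle now exists exactly when the $nq$-bit strings $X$ and $Y$ have a common 1. The columns of the points $p_i$ and $e_s$ depend only on $X$. All other columns depend only on $Y$.

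Label the points so that the columns of the first kind come first. Two players holding $X$ and $Y$ can then simulate each pass by exchanging the memory contents twice. Deciding whether two $nq$-bit strings have a common 1, with success probability $2/3$, requires $\Omega(nq)$ bits of communication [20]. The bound follows.

**Part (c).** After negating and shifting the weights, and assigning weight zero to missing edges, the problem takes the following form. Given $\alpha_{is},\beta_{ms},\gamma_{im}\in\{0,\dots,R\}$ for $i,m,s\in\{1,\dots,n\}$, with $R\ge1$, and an integer $\tau\in[0,3R]$, decide whether $\alpha_{is}+\beta_{ms}+\gamma_{im}\ge\tau$ for some triple.

Put $\alpha_{i0}=\beta_{m0}=\beta_{m,n+1}=0$. As the weights are nonnegative, allowing $s=0$ does not change the answer. Define $Z=20Rn$, $Z_0=R(n+1)$, $G_s=2R+n+2-s$, and

$$y_i(s)=G_{s+1}+Z_0-R(s-1)+\alpha_{is}-\tau+\tfrac12\quad(0\le s\le n),\qquad y_i(n+1)=0.$$

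The facilities are probes $p_i$, anchors $a_m$, clocks $c_s$ and blanks $z_s$, where $1\le s\le n+1$. The clients are $e_s,f_s,v_m,v'_m$. The scores are

$$\sigma(c_s,e_s)=G_s,\qquad\sigma(p_i,e_s)=y_i(s-1)-y_i(s),\qquad\sigma(c_s,f_s)=\sigma(z_s,f_s)=Z,$$

$$\sigma(a_m,v_m)=Z_0,\quad\sigma(c_s,v_m)=Rs+\beta_{ms},\quad\sigma(a_m,v'_m)=Z,\quad\sigma(p_i,v'_m)=Z-R+\gamma_{im}.$$

All scores are nonnegative. For $s\le n$ we have $\sigma(p_i,e_s)\le2R+1\le G_s$. The score $\sigma(c_s,v_m)$ is nondecreasing in $s$ and at most $Z_0$.

Start from all anchors and blanks. Suppose that $z_1,\dots,z_s$ have been replaced by $c_1,\dots,c_s$, where $0\le s\le n$. The possible swaps change $F$ as follows.

- Replacing $z_t$ by $c_t$ gains $G_t$, and the reverse swap loses $G_t$.
- Replacing $a_m$ by $p_i$ gains
$$y_i(s)-(Z_0-Rs-\beta_{ms})-(R-\gamma_{im})=G_{s+1}+\alpha_{is}+\beta_{ms}+\gamma_{im}-\tau+\tfrac12.$$
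- Every other swap lowers the score of some $f_t$ or $v'_m$ from $Z$ to zero, and gains at most $10Rn<Z$ elsewhere.

So SWAP inserts a probe if some triple with this value of $s$ reaches $\tau$. Otherwise, it replaces $z_{s+1}$ by $c_{s+1}$. After $n+1$ iterations, all $n+1$ clocks are medoids if and only if no triple reaches $\tau$. ∎
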